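\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\T}{{\rm T}}
\allowdisplaybreaks

\title{The Minimax Error of Estimating the Multivariate Gaussian\\ Rate-Distortion Function from Samples and Its Application\\ in Maximal Coding Rate Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
When the multivariate Gaussian rate-distortion (RD) function serves as a learning objective, the covariance matrix is unknown and the function has to be computed from data. This paper determines how accurately that can be done from $m$ independent samples of a zero-mean Gaussian source of sufficiently large dimension $n$. For $m\ge n$, one estimator recovers the whole RD curve with expected uniform error $O\big(n/(m\log^2n)+1/\sqrt{mn}\big)$ per dimension, with no assumption on the covariance matrix, and this order is optimal. For $m<n$, no finite guarantee is possible without an assumption. If the average power is at most $1$ and the distortion $d$ per dimension is bounded away from $1$, the minimax error per dimension for $m<n$ has order $1/\log^2n+(1-m/n)\log(1+\rho/d)$, where $\rho=\min\{1,(n-m)/(m\log^2n)\}$. Its leading constant is $1/4$ when $n$ and $\rho/d$ grow and $m/n$ stays away from $1$. In particular, under the power constraint and at a fixed distortion, the error can be made to vanish if and only if $m\log^2n/n\to\infty$. The estimators are built from regularized log-determinants. For $m\ge n$, the log-determinant approximations used in ReduNet and AR-ReduNet are shown to be estimable with polynomially small error, although the exact RD function is not when $m$ is proportional to $n$.

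\medskip
\noindent\textbf{Key words:} Maximal Coding Rate Reduction, Minimax Estimation, Multivariate Gaussian Distribution, Rate-Distortion

\section{Introduction}

The rate-distortion (RD) function of a Gaussian vector is given by reverse water-filling on the eigenvalues of its covariance matrix $\Sigma$ \cite{CT}. Besides its role in source coding, it underlies the Maximal Coding Rate Reduction (MCR$^2$) principle and the white-box network ReduNet \cite{Yu,Chan}. There it is replaced by the member $\alpha=1$, due to Ref.~\cite{Ma}, of the family
\begin{equation}\label{eq:Ralpha}
R_\alpha(D)=\frac12\log\det\Big(\alpha I+\frac nD\Sigma\Big),\qquad \alpha\in[0,1].
\end{equation}
Huang, Yan, Dai, and Tang \cite{HYDT} introduced this family and selected the value $\alpha^*$ with $R_{\alpha^*}(\tr\Sigma)=0$. They bounded the error of $R_{\alpha^*}$ by the condition number of $\Sigma$, and built the network AR-ReduNet on it.

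Those bounds treat $\Sigma$ as known. In the applications, including the experiments of Ref.~\cite{HYDT}, it is replaced by the sample covariance matrix of high-dimensional data, which is often ill-conditioned and can have a very different spectrum. The accuracy that is finally obtained is thus limited by the data as well as by the formula. This raises the question of how close \emph{any} function of $m$ samples can come to the RD function of the source.

Earlier work answers parts of this question. Consistency of plug-in estimates for a fixed source was studied in Ref.~\cite{HK}. Cai, Liang, and Zhou \cite{CLZ} gave an optimal estimator of $\log\det\Sigma$, which determines the RD function when the water level lies below every eigenvalue. Smooth and analytic spectral functionals are treated in Refs.~\cite{Kol,Dei}, but reverse water-filling is not twice differentiable at the water level. Kong and Valiant \cite{KV} estimate the whole spectrum when the largest eigenvalue is bounded. For $m$ proportional to $n$, their bound gives the RD function at distortion $nd$ with error of order $(\|\Sigma\|/d)\log\log n/\log n$ per dimension. To our knowledge, the optimal error was not known.

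Let $\Err(m,n,d)$ be the minimax expected error per dimension in estimating the RD function at distortion $nd$, over all zero-mean Gaussian sources with $\tr\Sigma\le n$. In the statements below, $n$ is sufficiently large, $0<d\le d_0<1$, and the implied constants depend only on $d_0$. The contributions are as follows.
\begin{enumerate}
\item For $m\ge n$,
\[
\Err(m,n,d)\asymp\frac{n}{m\log^2n}+\frac1{\sqrt{mn}} .
\]
One estimator attains this order simultaneously at all distortions, for every $\Sigma$, with no bound on its trace, norm, or condition number (Theorems~\ref{thm:up1} and~\ref{thm:low1}).
\item For $m<n$,
\[
\Err(m,n,d)\asymp\frac1{\log^2n}+\Big(1-\frac mn\Big)\log\Big(1+\frac\rho d\Big),
\qquad \rho=\min\Big\{1,\frac{n-m}{m\log^2n}\Big\}.
\]
The leading constant is $1/4$ as $n$ and $\rho/d$ tend to infinity with $m/n$ bounded away from $1$ (Theorems~\ref{thm:up2} and~\ref{thm:low2}). Thus $n$ samples are needed to control the whole curve, whereas $\Theta(n/\log^2n)$ samples are necessary and sufficient for a small fixed error at a fixed distortion.
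\item For $m\ge n$, the approximations $R_\alpha$ and, for nonsingular $\Sigma$, $R_{\alpha^*}$ can be estimated with polynomially small error. The exact coding rate reduction of Gaussian classes can be estimated with the error in item 1 (Section~\ref{sec:app}).
\end{enumerate}

The logarithmic saving is analogous to the one known for the entropy of a discrete distribution \cite{VV,WY,JVHW}. Related bounds were recently obtained for spectra of quantum states, under a different observation model \cite{FOW,BST}. Several of our tools are borrowed. The unbiased estimate of the characteristic polynomial is classical, and it inverts a finite free convolution in the sense of Ref.~\cite{MSS}. Bounding the logarithm of a random determinant by Jensen's inequality is in the spirit of Ref.~\cite{Bar}. The lower bounds use moment-matched priors \cite{LNS,WY}, the second-moment formula for spiked covariance models \cite{PWBM}, and a comparison of Wishart laws like that in Ref.~\cite{Eld}.

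Section~\ref{sec:pre} fixes notation. Section~\ref{sec:stat} analyzes the log-determinant statistic, and Section~\ref{sec:est} builds the estimators from it. Section~\ref{sec:low} proves the matching lower bounds, Section~\ref{sec:app} gives the application, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural. The columns of $X\in\mathbb R^{n\times m}$ are independent samples from $\mathcal N(0,\Sigma)$, and $S=XX^\T/m$. The eigenvalues of $\Sigma$ are $\lambda_1,\dots,\lambda_n\ge0$, and $\mu_\Sigma$ is their empirical distribution. The RD function under squared error is \cite{CT}
\begin{equation}\label{eq:primal}
R_\Sigma(D)=\min\Big\{\sum_{i:\lambda_i>0}\frac12\log\frac{\lambda_i}{D_i}\;:\;0<D_i\le\lambda_i,\ \sum D_i\le D\Big\}.
\end{equation}
For $D<\tr\Sigma$, the minimum is attained at $D_i=\min\{L,\lambda_i\}$, where the water level $L$ makes the sum equal to $D$.

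It is convenient to use the dual form. Put $g(s)=s/2$ for $0\le s\le1$ and $g(s)=(1+\log s)/2$ for $s>1$. For a compactly supported probability measure $\mu$ on $[0,\infty)$, define
\begin{equation}\label{eq:dual}
r(\mu,d)=\sup_{L>0}\Big\{\int g(\lambda/L)\,{\rm d}\mu(\lambda)-\frac d{2L}\Big\}.
\end{equation}
The expression in braces is concave in $1/L$, with derivative $\frac12\big(\int\min\{\lambda,L\}\,{\rm d}\mu-d\big)$. Hence the supremum can be restricted to $L\ge d$. It is attained at the water level if $d<\int\lambda\,{\rm d}\mu$, and it is $0$ otherwise. It follows that $R_\Sigma(nd)=n\,r(\mu_\Sigma,d)$. We write
\[
G_\Sigma(L)=\frac1n\sum_{i=1}^n g(\lambda_i/L).
\]
By \eqref{eq:dual}, an estimate of $G_\Sigma$ with uniform error $\varepsilon$ on $[d,\infty)$ gives an estimate of $R_\Sigma(nd)/n$ with error $\varepsilon$.

The minimax error is
\[
\Err(m,n,d)=\inf_{\widehat R}\ \sup_{\tr\Sigma\le n}\ \frac1n\,\E\big|\widehat R(X)-R_\Sigma(nd)\big| .
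\]
It is non-increasing in $m$. Since $R_{s\Sigma}(sD)=R_\Sigma(D)$, any other power constraint reduces to this one.

Throughout, $n$ is sufficiently large. The letters $C,c$ denote positive constants, which are absolute in Sections~\ref{sec:stat} and~\ref{sec:est}. The Fourier transform is $\FT F(t)=\int F(v)e^{-itv}{\rm d}v$. We fix a real even Schwartz function $\varphi$ such that $\FT\varphi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and we put $\varphi_T(v)=T\varphi(Tv)$. Since $\int\varphi=1$ and $\int v\varphi=0$, Taylor's formula gives
\begin{equation}\label{eq:jackson}
\|F-F*\varphi_T\|_\infty\le CT^{-2}\|F''\|_\infty,\qquad
\|F'-F'*\varphi_T\|_1\le CT^{-2}\,{\rm var}(F''),
\end{equation}
where ${\rm var}$ denotes the total variation of a function.

\section{A Log-Determinant Statistic}\label{sec:stat}

Let $e_k(\cdot)$ be the $k$-th elementary symmetric function of the eigenvalues, and let $m^{\underline k}=m(m-1)\cdots(m-k+1)$. For $x\in\mathbb C\setminus(-\infty,0]$, define
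\[
P(x)=\det\Big(I+\frac\Sigma x\Big)=\sum_{k=0}^ne_k(\Sigma)x^{-k},\qquad
\widehat P(x)=\sum_{k=0}^{\min\{m,n\}}\frac{e_k(XX^\T)}{m^{\underline k}}\,x^{-k},\qquad
f(x)=\frac{\widehat P(x)}{P(x)} .
\]
Note that $R_\alpha(D)=\frac12\log\big(\alpha^nP(\alpha D/n)\big)$, so knowing $P$ amounts to knowing the family \eqref{eq:Ralpha}. This section shows that $\log|\widehat P|$ is close to $\log|P|$, however the eigenvalues are spread.

The statistic $\widehat P$ is invariant under rotations. We may therefore take $\Sigma$ diagonal and $X=\Sigma^{1/2}H$, where $H$ has independent standard normal entries. For a set $A$ of at most $m$ rows, let
\[
\xi_A=\det(H_AH_A^\T)/m^{\underline{|A|}},\qquad \xi_\emptyset=1.
\]
Expanding $e_k$ in principal minors gives
\begin{equation}\label{eq:f}
f(x)=\sum_{|A|\le m}\xi_A\prod_{i\in A}p_i\prod_{i\notin A}(1-p_i),\qquad p_i=p_i(x)=\frac{\lambda_i}{\lambda_i+x}.
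\end{equation}
By Gram--Schmidt orthogonalization, adding a row to a set of $j<m$ rows multiplies $\xi_A$ by a $\chi^2_{m-j}/(m-j)$ variable that is independent of those $j$ rows.

\begin{lemma}\label{lem:real}
Let $\mathcal X=\{x>0:\sum_ip_i(x)\le m\}$. For every $m$ and $\Sigma$,
\[
\E\sup_{x\in\mathcal X}|\log f(x)|\le C\log n .
\]
If $m\ge2n$, then $\E\sup_{x>0}\big(|\log f(x)|+|f(x)-1|\big)\le C\sqrt{n/m}$.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $H$, and put $A(x)=\{i:U_i<p_i(x)\}$. By \eqref{eq:f},
\[
f(x)=\E_U\big[\xi_{A(x)}\mathbf 1\{|A(x)|\le m\}\big].
\]
The sets $A(x)$ decrease with $x$. They are thus among the members of a chain $A_0\subset A_1\subset\dots\subset A_n$, with $|A_k|=k$, that depends only on $U$.

Put $\bar k=\min\{m,n\}$ and $\ell=\sum_{j<\bar k}1/(m-j)$. Given $U$, the sequence $(\xi_{A_k})_{k\le\bar k}$ consists of the partial products of independent variables $\chi^2_{m-j}/(m-j)$. The $j$-th factor has mean $1$ and variance $2/(m-j)$, and its logarithm has mean and variance $O(1/(m-j))$. Let
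\[
M_1=\max_{k\le\bar k}|\log\xi_{A_k}|,\qquad M_2=\max_{k\le\bar k}|\xi_{A_k}-1| .
\]
Doob's inequality gives
\[
\E M_1\le C(\ell+\sqrt\ell\,),\qquad \E M_2\le2(e^{2\ell}-1)^{1/2}.
\]
Let $\pi(x)=\Pr_U(|A(x)|\le m)$. By Jensen's inequality,
\[
\log\pi(x)-\frac{\E_UM_1}{\pi(x)}\le\log f(x)\le\log(1+\E_UM_2).
\]

If $m\ge n$, then $\pi(x)=1$ and $|f(x)-1|\le\E_UM_2$. If $m<n$ and $x\in\mathcal X$, then $\pi(x)\ge1/2$. Indeed, we may increase the $p_i$ until their sum is $m$, and an integer mean of a sum of independent Bernoulli variables is also its median \cite{JS}. The claims follow because $\ell\le1+\log n$ in general, and $\ell\le2n/m\le1$ for $m\ge2n$.
\end{proof}

For $m\ge n$, the set $\mathcal X$ is all of $(0,\infty)$. For $m<n$ and $\tr\Sigma\le n$, concavity gives $\sum_ip_i(x)\le n/(1+x)$, so
\begin{equation}\label{eq:x0}
[x_0,\infty)\subset\mathcal X,\qquad x_0=\frac{n-m}{m}.
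\end{equation}

With more samples, the statistic remains accurate close to the negative real axis, where the zeros of $P$ lie.

\begin{lemma}\label{lem:complex}
Let $m\ge64n$, $8\sqrt{n/m}\le\psi\le1$, and $\vartheta=\pi-\psi$. For every $\Sigma$,
\[
\E\sup_{u_0\in\mathbb R}\int_{u_0}^{u_0+1}\Big|\log\big|f(e^{2u+i\vartheta})\big|\Big|\,{\rm d}u\le C\sqrt{\frac n{m\psi}} .
\]
\end{lemma}

\begin{proof}
We first compute the covariance of $f$. Let $A,A'$ be sets of rows and $j=|A\cap A'|$. Given the common rows, $\xi_A/\xi_{A\cap A'}$ and $\xi_{A'}/\xi_{A\cap A'}$ are independent with mean $1$. Therefore
\[
\E\,\xi_A\xi_{A'}=\E\,\xi_{A\cap A'}^2=\frac{(m+2)(m+1)}{(m-j+2)(m-j+1)}=(m+2)(m+1)\int_0^1t^{m-j}(1-t)\,{\rm d}t .
\]
Expanding $t^{-j}=\big(1+\frac{1-t}t\big)^j$ and evaluating the beta integrals gives
\[
\E\,\xi_A\xi_{A'}=\sum_{B\subset A\cap A'}w_{|B|},\qquad w_k=(k+1)\Big/\binom mk .
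\]
The weights in \eqref{eq:f}, summed over all $A\supset B$, give $p^B=\prod_{i\in B}p_i$. With $p=(p_i(x))_i$ and $p'=(p_i(x'))_i$, we obtain
\[
\E\,f(x)\overline{f(x')}=\sum_Bw_{|B|}\,p^B\,\overline{p'^B}.
\]

Take $x=e^{2u+i\vartheta}$ and $x'=e^{2u}$. Then $|p_i|\le1/\sin\psi\le2/\psi$, so both $\|p\|^2$ and $\|p'\|^2$ are at most $m/16$. We have $w_k\le(k+1)k!/(m-n)^k$ for $k\le n$, and
\[
\sum_{|B|=k}|p^B-p'^B|^2\le\frac1{k!}\|p^{\otimes k}-p'^{\otimes k}\|^2\le\frac{k^2}{k!}\Big(\frac m{16}\Big)^{k-1}\|p-p'\|^2 .
\]
Summing over $k$ yields $\E|f(x)-f(x')|^2\le C\|p-p'\|^2/m$. For $\lambda_i>0$ and $y=e^{2u}/\lambda_i$,
\[
|p_i-p_i'|^2\le\frac{4y^2}{(1+y)^2\big((1-y)^2+4y\sin^2(\psi/2)\big)},
\]
and the integral of the right side over $u\in\mathbb R$ is at most $C/\psi$. Hence
\[
Q^2:=\int|f(e^{2u+i\vartheta})-f(e^{2u})|^2\,{\rm d}u\qquad\text{satisfies}\qquad \E Q^2\le\frac{Cn}{m\psi}.
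\]

It remains to pass to the logarithm, although $f$ may have zeros. The function $z\mapsto f(e^{2z})$ is bounded and analytic on the strip $|{\rm Im}\,z|\le\vartheta/2$, and real on the real axis. Write $f_\vartheta(u)=f(e^{2u+i\vartheta})$. By subharmonicity,
\[
\log f(e^{2u_0})\le\int\log|f_\vartheta(u)|\,\omega(u-u_0)\,{\rm d}u,\qquad \omega(u)=\frac1{\vartheta\cosh(\pi u/\vartheta)},
\]
where $\omega$ is the harmonic measure of the two boundary lines combined. Since $|\log|z||\le2|z-1|-\log|z|$, the Cauchy--Schwarz inequality gives
\[
\int\big|\log|f_\vartheta(u)|\big|\,\omega(u-u_0)\,{\rm d}u\le CQ+\sup_{x>0}\big(2|f(x)-1|+|\log f(x)|\big).
\]
The right side does not depend on $u_0$, and $\omega\ge c$ on $[0,1]$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\section{Estimators and Their Properties}\label{sec:est}

The estimators express a smoothed version of $G_\Sigma$ as a signed average of $\log|P|$, and then replace $P$ by $\widehat P$. We use the elementary bound
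\begin{equation}\label{eq:kerbound}
|\kappa(s)|\le\frac{\|\FT\kappa\|_1+\|(\FT\kappa)''\|_1}{1+s^2}.
\end{equation}

\subsection{At Least as Many Samples as Dimensions}

\begin{theorem}\label{thm:up1}
Let $m\ge n$. There is an estimator $\widehat G$ such that, for every covariance matrix $\Sigma$,
\begin{equation}\label{eq:up1}
\E\sup_{L>0}|\widehat G(L)-G_\Sigma(L)|\le C\Big(\frac n{m\log^2n}+\frac1{\sqrt{mn}}\Big).
\end{equation}
Consequently, the same bound holds for $\frac1n\E\sup_{D>0}|\widehat R(D)-R_\Sigma(D)|$, where
\[
\widehat R(D)=\sup_{L>0}\Big\{n\widehat G(L)-\frac D{2L}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $F(v)=g(e^{2v})$, so that $G_\Sigma(L)=\frac1n\sum_iF\big(\frac12\log\frac{\lambda_i}L\big)$. Zero eigenvalues contribute $0$ to this sum and to the sums below. We have $F''(v)=2e^{2v}\mathbf 1\{v<0\}$ and $\FT F''(t)=2/(2-it)$.

For $0\le\vartheta<\pi$, let $k_\vartheta(v)=\log|1+e^{2v-i\vartheta}|$. Then $k_\vartheta''(v)={\rm Re}\,{\rm sech}^2(v-i\vartheta/2)$, whose Fourier transform is $\pi t\cosh(\vartheta t/2)/\sinh(\pi t/2)$. Let $\chi$ be a real even function whose Fourier transform is smooth and compactly supported. Define a real Schwartz function $\kappa$ by
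\begin{equation}\label{eq:kappa}
\FT\kappa(t)=\frac2{2-it}\cdot\frac{\sinh(\pi t/2)}{\pi t\cosh(\vartheta t/2)}\cdot\FT\chi(t).
\end{equation}
The functions $F*\chi$ and $\kappa*k_\vartheta$ have the same second derivative and both tend to $0$ at $-\infty$, so they are equal. Thus
\begin{equation}\label{eq:band}
\frac1n\sum_i(F*\chi)\Big(\frac12\log\frac{\lambda_i}L\Big)=\frac1n\int\kappa(s)\log\big|P(Le^{2s+i\vartheta})\big|\,{\rm d}s .
\end{equation}
Replacing $P$ by $\widehat P$ on the right side causes the error $\frac1n\int\kappa(s)\log|f(Le^{2s+i\vartheta})|\,{\rm d}s$.

\emph{Case $n\le m<64n$.} Take $\chi=\varphi_T$ with $T=\frac1{10}\log n$, and $\vartheta=0$. Let $\widehat G(L)$ be the right side of \eqref{eq:band} with $\widehat P$ in place of $P$. By \eqref{eq:jackson}, the left side is within $C/T^2$ of $G_\Sigma(L)$. By \eqref{eq:kerbound}, $\|\kappa\|_1\le CTe^{\pi T}\le Cn^{1/3}$. Lemma~\ref{lem:real} then bounds the left side of \eqref{eq:up1} by $C/\log^2n+Cn^{-2/3}\log n$, as required.

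\emph{Case $m\ge64n$.} Put $\psi_0=8\sqrt{n/m}$, and let $T$ be the largest power of two not exceeding $(\log n)/(10\psi_0)$. Decompose
\[
\varphi_T=\varphi_1+\sum_{\tau=2,4,\dots,T}(\varphi_\tau-\varphi_{\tau/2}).
\]
Apply \eqref{eq:band} to $\varphi_1$ with $\vartheta=0$. Apply it to the term of index $\tau$ with $\vartheta=\pi-\psi_\tau$, where $\psi_\tau=\max\{1/\tau,\psi_0\}$. Let $\widehat G(L)$ be the sum of the right sides, with $\widehat P$ in place of $P$.

By \eqref{eq:jackson}, smoothing costs at most $C/T^2\le Cn/(m\log^2n)$. By Lemma~\ref{lem:real}, the term $\varphi_1$ contributes an expected uniform error of at most $C/\sqrt{mn}$.

For the term of index $\tau$, the function \eqref{eq:kappa} is supported in $\tau/2\le|t|\le2\tau$. There it and its first two derivatives are at most $C\tau^{-2}e^{\psi_\tau\tau}\le C\tau^{-2}e^{\psi_0\tau}$. Hence
\[
|\kappa(s)|\le\frac{C\tau^{-1}e^{\psi_0\tau}}{1+s^2}.
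\]
Split the integral into unit intervals and apply Lemma~\ref{lem:complex}, using $\psi_\tau\ge1/\tau$. The expected uniform error of this term is at most $C\tau^{-1/2}e^{\psi_0\tau}/\sqrt{mn}$. Summing separately over $\tau\le1/\psi_0$ and $\tau>1/\psi_0$ gives at most
\[
\frac C{\sqrt{mn}}\big(1+\psi_0^{1/2}n^{1/10}\big).
\]
If $\psi_0\le n^{-1/5}$, this is at most $C/\sqrt{mn}$. Otherwise $m/n\le64n^{2/5}$, and it is at most $Cn^{-7/10}\,n/m$. This proves \eqref{eq:up1}. The last assertion follows from \eqref{eq:dual}.
\end{proof}

\begin{remark}
The plug-in estimate $R_S$ does not attain this order. Take $\Sigma=I$, $d\le1/2$, and $m\ge Cn$. With probability at least $1-e^{-cm}$, all eigenvalues of $S$ exceed $1/2$ \cite{DS}. On that event, $R_S(nd)-R_\Sigma(nd)=\frac12\log\det S$. The variable $\log\det S$ has mean at most $-n(n-1)/(2m)$ and variance $O(n/m)$. The plug-in error per dimension is therefore at least $cn/m$.
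\end{remark}

\subsection{Fewer Samples than Dimensions}

For $m<n$, Lemma~\ref{lem:real} is guaranteed to apply only for $x\ge x_0$. A hyperbolic change of variables turns the resulting one-sided problem into a convolution again. What this convolution cannot resolve is then estimated on the first $m$ coordinates, where Theorem~\ref{thm:up1} applies.

\begin{theorem}\label{thm:up2}
Let $m<n$, $0<d<1$, and $\rho=\min\{1,x_0/\log^2n\}$. If $\rho=1$, then $\Err(m,n,d)\le\frac14\log(1/d)$. If $\rho<1$, then
\[
\Err(m,n,d)\le\frac14\Big(1-\frac mn\Big)\Big[\log\Big(1+\frac\rho d\Big)+C\min\Big\{1,\frac\rho d\Big\}\Big]+\frac C{\log^2n}.
\]
\end{theorem}

\begin{proof}
By concavity of $g$, we have $0\le R_\Sigma(nd)/n\le\frac12\log(1/d)$ whenever $\tr\Sigma\le n$. The midpoint of this interval proves the first claim.

Now let $\rho<1$, so that $\log m\asymp\log n$. It suffices to estimate $G_\Sigma(L)$ uniformly over $L\ge d$. Put
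\[
T=\tfrac1{10}\log n,\qquad L'=\max\{L,x_0/T^2\},\qquad a^2=L'/x_0 .
\]
Write $\lambda=x_0\sinh^2v$, and let $F(v)=g(\lambda/L')=g(a^{-2}\sinh^2v)$. This function is even and continuously differentiable, with
\[
F''(v)=\begin{cases}a^{-2}\cosh2v,&|\sinh v|<a,\\ -1/\sinh^2v,&|\sinh v|>a.\end{cases}
\]
Since $a\ge1/T$, it follows that $\|F''\|_1\le CT$ and ${\rm var}(F'')\le C(1+a^{-2})$. Define
\[
q(\lambda)=(F*\varphi_T)(v)-(F*\varphi_T)(0),\qquad h(\lambda)=g(\lambda/L)-q(\lambda),
\]
so that $nG_\Sigma(L)=\tr q(\Sigma)+\tr h(\Sigma)$ and $h(0)=0$.

\emph{The smooth part.} Let $\kappa=F''*\kappa_0$, where $\FT\kappa_0(t)=\FT\varphi_T(t)\sinh(\pi t/2)/(\pi t)$. Then $\kappa$ is even and rapidly decreasing. By \eqref{eq:kerbound}, $\|\kappa\|_1\le CT^2e^{\pi T}\le Cn^{1/3}$. The even functions $F*\varphi_T$ and $\kappa*\log\cosh$ have the same second derivative, so they differ by a constant. The identity
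\[
\cosh(s+v)\cosh(s-v)=\cosh^2s+\sinh^2v
\]
and the symmetry of $\kappa$ now give
\[
q(\lambda)=\frac12\int\kappa(s)\log\Big(1+\frac\lambda{x_0\cosh^2s}\Big){\rm d}s,\qquad
\tr q(\Sigma)=\frac12\int\kappa(s)\log P(x_0\cosh^2s)\,{\rm d}s .
\]
All arguments of $P$ here are at least $x_0$. By \eqref{eq:x0} and Lemma~\ref{lem:real}, substituting $\widehat P$ estimates $\tr q(\Sigma)$ with expected error at most $Cn^{1/3}\log n$, uniformly in $L$.

\emph{The remainder.} The function $g(\lambda/L)-g(\lambda/L')$ increases from $0$ to $\frac12\log(L'/L)$. Combining this with \eqref{eq:jackson}, we get for $L\ge d$
\begin{equation}\label{eq:varh}
{\rm var}(h)\le\frac12\log\frac{L'}L+\frac C{T^2}\Big(1+\frac{x_0}{L'}\Big)\le\frac12\log\Big(1+\frac\rho d\Big)+C\min\Big\{1,\frac\rho d\Big\}+\frac C{\log^2n}.
\end{equation}
Let $\Sigma'$ be the covariance matrix of the first $m$ coordinates. Let $\Delta(t)$ be the number of eigenvalues of $\Sigma$ above $t$, minus the number for $\Sigma'$. Cauchy interlacing gives $0\le\Delta(t)\le n-m$, and
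\[
\tr h(\Sigma)-\tr h(\Sigma')=\int_0^\infty h'(t)\Delta(t)\,{\rm d}t .
\]
Therefore
\begin{equation}\label{eq:interlace}
\Big|\tr h(\Sigma)-\tr h(\Sigma')-\frac{n-m}2h(\infty)\Big|\le\frac{n-m}2\,{\rm var}(h).
\end{equation}
Finally, $\tr h(\Sigma')=mG_{\Sigma'}(L)-\tr q(\Sigma')$, and we have $m$ samples of the $m$-dimensional source with covariance $\Sigma'$. Theorem~\ref{thm:up1} estimates the first term with expected uniform error $Cm/\log^2n$. The second term is estimated in the same way as the smooth part.

We estimate $nG_\Sigma(L)$ by adding the estimates of $\tr q(\Sigma)$ and $\tr h(\Sigma')$ to the known number $\frac{n-m}2h(\infty)$. The theorem follows from \eqref{eq:varh} and \eqref{eq:interlace}.
\end{proof}

\section{Lower Bounds and the Minimax Error}\label{sec:low}

In this section, $d_0\in(0,1)$ is fixed and $0<d\le d_0$. Constants, and the threshold on $n$, may depend on $d_0$. We put $K=\lceil100\log n\rceil$ and write ${\rm TV}$ for the total variation distance.

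\subsection{Indistinguishable Sources}

We use the following standard form of Le Cam's method.

\begin{lemma}\label{lem:lecam}
Let $\Psi$ be a functional and $\mathcal C$ a class of covariance matrices. Let $\Sigma^{(0)},\Sigma^{(1)}$ be random covariance matrices under which the laws of $X$ are within $\varepsilon$ in total variation. Let $a_0>a_1$, and suppose that each of the events
\[
\{\Sigma^{(0)}\in\mathcal C,\ \Psi(\Sigma^{(0)})\ge a_0\},\qquad\{\Sigma^{(1)}\in\mathcal C,\ \Psi(\Sigma^{(1)})\le a_1\}
\]
has probability at least $1-\varepsilon$. Then every estimator $\widehat\Psi$ satisfies
\[
\sup_{\Sigma\in\mathcal C}\E|\widehat\Psi-\Psi(\Sigma)|\ge(1-3\varepsilon)(a_0-a_1)/2 .
\]
\end{lemma}

\begin{proof}
Let $Y$ be $\widehat\Psi$ clipped to $[a_1,a_0]$. Twice the maximal risk is at least $\E_0(a_0-Y)+\E_1(Y-a_1)-2\varepsilon(a_0-a_1)$. Moreover, $\E_0Y-\E_1Y\le\varepsilon(a_0-a_1)$.
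\end{proof}

Our main priors have the form
\begin{equation}\label{eq:prior}
\Sigma^{(j)}=O\,{\rm diag}(\Lambda I_N,\lambda_1,\dots,\lambda_J)\,O^\T,\qquad N+J=n,\quad j=0,1,
\end{equation}
where $O$ is a Haar orthogonal matrix and the $\lambda_i$ are drawn independently from a law $\mu_j$. The $N$ equal eigenvalues hide each of the others in turn.

\begin{lemma}\label{lem:mask}
Suppose that $\mu_0$ and $\mu_1$ have the same first $K$ moments, and that one of the following holds:
\begin{itemize}
\item[(a)] $m\ge N$, and both laws are supported in $[(1-b)\Lambda,\Lambda]$ with $b^2\le N/(4m)$;
\item[(b)] $N\ge\sqrt n$, $\theta:=1-m/N\ge n^{-1/4}$, and both laws are supported in $[0,\theta\Lambda]$.
\end{itemize}
Then the two laws of $X$ under \eqref{eq:prior} are within $1/n$ in total variation.
\end{lemma}

\begin{proof}
Change the laws of $\lambda_1,\dots,\lambda_J$ from $\mu_0$ to $\mu_1$ one at a time. In each step, condition on the other $J-1$ values. The changing eigenvalue and the $N$ equal ones form a block of dimension $N+1$. A Haar rotation of this block can be absorbed into $O$, and the remaining coordinates have the same law under both hypotheses. By data processing, each step costs at most ${\rm TV}(Q_0,Q_1)$, where $Q_j$ is the law of $m$ samples with covariance
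\[
I_{N+1}-\beta uu^\T,\qquad\beta=1-\lambda/\Lambda\in[0,1],\qquad\lambda\sim\mu_j,
\]
and $u$ is uniform on the unit sphere.

Suppose first that $\beta$ is bounded away from $1$. Under the standard Gaussian law, the likelihood ratios for $(\beta,u)$ and $(\beta',u')$ have inner product $(1-\beta\beta'\langle u,u'\rangle^2)^{-m/2}$. With $(\cdot)_k$ denoting the rising factorial, $\E\langle u,u'\rangle^{2k}=(\frac12)_k/(\frac{N+1}2)_k$ and $(\frac12)_k\le k!$. The binomial series and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chi}
4\,{\rm TV}(Q_0,Q_1)^2\le\sum_{k>K}c_k\Delta_k^2,\qquad c_k=\prod_{j<k}\frac{m+2j}{N+1+2j},\qquad\Delta_k=\int\Big(1-\frac\lambda\Lambda\Big)^k{\rm d}(\mu_0-\mu_1).
\end{equation}
In general, apply this to $s\beta$ with $s<1$ and let $s\to1$. Total variation is lower semicontinuous under weak convergence, so \eqref{eq:chi} still holds.

In case (a), $c_k\le(m/N)^k$ and $|\Delta_k|\le b^k$. The sum in \eqref{eq:chi} is at most $4^{-K}\le n^{-4}$.

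In case (b), let $k_0=\lfloor K/(e^2\theta)\rfloor$, which is at most $N/2$. For $K<k\le k_0$, the Taylor remainder of $(1-y)^k$ after degree $K$ is at most $\binom k{K+1}\theta^{K+1}\le e^{-K}$ on $[0,\theta]$. Thus $|\Delta_k|\le2e^{-K}$, while $c_k\le1$. For $k>k_0$, we use $|\Delta_k|\le1$ and
\[
c_k\le\exp\Big(-\sum_{j<k}\frac{N+1-m}{N+1+2j}\Big)\le\Big(1+\frac{2k}{N+1}\Big)^{-(N+1-m)/2}.
\]
Comparing with an integral and using $N-m=\theta N\ge n^{1/4}$,
\[
\sum_{k>k_0}c_k\le\frac{N+1}{N-m-1}\exp\Big(-\frac{(N-m-1)k_0}{2(N+1)}\Big)\le ne^{-K/20}\le n^{-4}.
\]
The sum in \eqref{eq:chi} is therefore at most $2n^{-4}$ in both cases. Adding the $J\le n$ steps proves the lemma.
\end{proof}

To obtain matching moments, we take $\lambda=\lambda(V)$ to be an affine function of $\cos(\omega+V/K)$, for a constant $\omega$. Then $\lambda^k$, for $k\le K$, is a trigonometric polynomial in $V$ with frequencies in $[-1,1]$. It thus suffices that the two laws of $V$ be \emph{matched}, by which we mean that they have all moments and that their characteristic functions agree on $[-1,1]$.

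Let $\Phi(\lambda)=\lambda/2-g(\lambda)$. This function vanishes for $\lambda\le1$ and satisfies
\begin{equation}\label{eq:Phi}
\big|\Phi(\lambda)-\tfrac14(\lambda-1)_+^2\big|\le\tfrac16|\lambda-1|^3.
\end{equation}

\begin{lemma}\label{lem:laws}
\begin{itemize}
\item[(i)] For every $\eta\in(0,1)$, there are matched laws $\nu_0,\nu_1$ such that $\nu_0$ has a bounded density, and $\nu_1$ is the sum of an atom of mass $1-\eta'$ at $0$ and a part with bounded density, where $0<\eta'\le\eta$.
\item[(ii)] There are matched laws $\nu_0^*,\nu_1^*$ and a constant $\tau_0>0$ with the following property. If $\lambda(v)\ge0$ and $|\lambda(v)-1-\delta v|\le\tau\delta v^2$ for all $v$, where $0<\delta\le\tau\le\tau_0$, then under $V\sim\nu_j^*$,
\[
\E_1\Phi(\lambda)-\E_0\Phi(\lambda)\ge c\delta^2,\qquad\E_j\Phi(\lambda)^2\le C\delta^4,\qquad\E_j(\lambda-1)^2\le C\delta^2 .
\]
\end{itemize}
\end{lemma}

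\begin{proof}
(i) Let $\gamma_s$ be the centered Gaussian density of variance $s$, and put $k=\gamma_s+\varphi-\varphi*\gamma_s$. This is a Schwartz function with $\FT k=1$ on $[-1,1]$. Its negative part satisfies $\|k_-\|_1\le\|\varphi-\varphi*\gamma_s\|_1\le\eta$ for small $s$. It is nonzero because $\int v^2k=0$. With $\delta_0$ the unit mass at $0$, take $\nu_0=k_+/\|k_+\|_1$ and $\nu_1=(\delta_0+k_-)/\|k_+\|_1$.

(ii) Fix one pair from (i). The function $t\mapsto\int(v-t)_+^2\,{\rm d}(\nu_1-\nu_0)$ is not identically zero, since its third derivative is $-2(\nu_1-\nu_0)$. After a common translation, and an exchange of the two laws if necessary, we get matched laws with $\E_1V_+^2>\E_0V_+^2$. By \eqref{eq:Phi},
\[
\big|\Phi(\lambda(v))-\tfrac14\delta^2v_+^2\big|\le C\tau\delta^2(1+v^6).
\]
The three bounds follow when $\tau_0$ is small.
\end{proof}

\subsection{At Least as Many Samples as Dimensions}

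\begin{theorem}\label{thm:low1}
For $m\ge n$ and $0<d\le d_0$,
\[
\Err(m,n,d)\asymp\frac n{m\log^2n}+\frac1{\sqrt{mn}} .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:up1}. For the lower bound, first compare $\Sigma=I$ with $\Sigma=(1-\varepsilon)I$, where $\varepsilon=1/(10\sqrt{mn})$. The relative entropy between the samples is at most $mn\varepsilon^2=0.01$, and the rates per dimension differ by at least $\varepsilon/2$. Pinsker's inequality and Lemma~\ref{lem:lecam} give
\begin{equation}\label{eq:par}
\Err(m,n,d)\ge c/\sqrt{mn}.
\end{equation}

Next let $\beta=c_0\sqrt{n/m}$ with $c_0=(1-d_0)/6$. Use \eqref{eq:prior} with
\[
N=\lceil n/2\rceil,\qquad\Lambda=1+\beta,\qquad\lambda=1+\beta\sin(V/K),\qquad V\sim\nu_j^* .
\]
Lemma~\ref{lem:mask}(a) applies with $b=2\beta$. Lemma~\ref{lem:laws}(ii) applies with $\delta=\beta/K$ and $\tau=1/K$.

In the following sums, $\lambda_i$ runs over all $n$ eigenvalues. Let
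\[
D=\E_1\sum_i\min\{\lambda_i,1\},\qquad\Psi(\Sigma)=R_\Sigma(D)+\frac D2-\frac12\tr\Sigma .
\]
Taking $L=1$ in \eqref{eq:dual} shows that always $\Psi(\Sigma)\ge-\sum_i\Phi(\lambda_i)$.

Under hypothesis $1$, the variable $\zeta=D-\sum_i\min\{\lambda_i,1\}$ satisfies $\E_1\zeta^2\le Cn\delta^2$. Hence $|\zeta|\le N\beta$ with probability $1-o(1)$. On this event, assign the distortion $1+\zeta/N$ to each of the $N$ equal eigenvalues and $\min\{\lambda_i,1\}$ to the others. This is feasible in \eqref{eq:primal}, and it gives
\[
R_\Sigma(D)\le\sum_ig(\lambda_i)-\frac{D-\zeta}2-\frac N2\log\Big(1+\frac\zeta N\Big)\le\sum_ig(\lambda_i)-\frac D2+\frac{\zeta^2}N .
\]
That is, $\Psi(\Sigma)\le-\sum_i\Phi(\lambda_i)+\zeta^2/N$.

The mean of $\sum_i\Phi(\lambda_i)$ under hypothesis $1$ exceeds its mean under hypothesis $0$ by at least $cn\delta^2$. Its standard deviation is at most $C\sqrt n\,\delta^2$, and $\E_1\zeta^2/N\le C\delta^2$. By Lemma~\ref{lem:lecam}, every estimator of $\Psi$ has maximal risk at least $cn\delta^2$ on the support of these priors.

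On that support, $\E|\tr S-\tr\Sigma|\le C\sqrt{n/m}$. So every estimator of $R_\Sigma(D)/n$ has maximal risk at least $c\delta^2-C/\sqrt{mn}$.

Finally, multiply all covariance matrices by $nd/D$, which turns the distortion into $nd$. Since $D\ge n(1-\beta)$, the traces become at most $nd_0(1+\beta)/(1-\beta)\le n$. As $\delta^2\asymp n/(m\log^2n)$, combining this bound with \eqref{eq:par} proves the theorem.
\end{proof}

\subsection{Fewer Samples than Dimensions}

\begin{theorem}\label{thm:low2}
Let $m<n$, $0<d\le d_0$, and $\rho=\min\{1,(n-m)/(m\log^2n)\}$. Then
\begin{equation}\label{eq:main2}
\Err(m,n,d)\asymp\frac1{\log^2n}+\Big(1-\frac mn\Big)\log\Big(1+\frac\rho d\Big).
\end{equation}
If $n\to\infty$ and $\rho/d\to\infty$ while $m/n$ stays bounded away from $1$, then
\begin{equation}\label{eq:sharp}
\Err(m,n,d)=\Big(\frac14+o(1)\Big)\Big(1-\frac mn\Big)\log\frac\rho d .
\end{equation}
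\end{theorem}

\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:up2}; note that $\rho=1$ forces $m/n\le1/\log^2n$. Theorem~\ref{thm:low1} and monotonicity in $m$ give $\Err\ge c/\log^2n$. It remains to obtain the second term of \eqref{eq:main2}, which we denote by $\Theta$, and the constant in \eqref{eq:sharp}.

\emph{Step 1: very small distortion.} Suppose that $d\le n^{-20}$. Let $\Pi$ be a uniformly random orthogonal projection of rank $m$, and compare $\Pi$ with $\Pi+\varepsilon(I-\Pi)$, where $\varepsilon=n^{-6}$. The water level of $\Pi$ is $nd/m$. Using this level in \eqref{eq:dual} for both matrices shows that their rates per dimension differ by at least
\[
\Big(1-\frac mn\Big)g\Big(\frac{\varepsilon m}{nd}\Big)\ge\frac14\Big(1-\frac mn\Big)\log\frac1d .
\]

Both laws of $X$ are invariant under rotations, so their distance equals that between the laws of $X^\T X$. These are the laws of $W$ and $W+\varepsilon W'$, where $W,W'$ are independent standard $m\times m$ Wishart matrices with $m$ and $n-m$ degrees of freedom. The density of $W$ is proportional to $(\det W)^{-1/2}e^{-\tr W/2}$, which decreases in the positive semidefinite order. Hence, for a fixed $M\succeq0$,
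\[
{\rm TV}(W,W+M)\le\Pr(W\not\succ M)\le\Pr(\lambda_{\min}(W)\le\tr M)\le m^{3/2}\sqrt{\tr M}.
\]
The last inequality holds because the least singular value of a square Gaussian matrix is at least $m^{-1/2}$ times the least distance from a row to the span of the others, and each such distance is distributed as $|\mathcal N(0,1)|$. Averaging over $M=\varepsilon W'$ bounds the total variation by $n^{5/2}\sqrt\varepsilon=n^{-1/2}$. Lemma~\ref{lem:lecam} gives $\Err\ge c\,\Theta$.

\emph{Step 2: reductions.} If $d>n^{-20}$ and $n-m<n/\log^3n$, then $\Theta\le C/\log^2n$ and there is nothing to prove. If $m<n/\log^2n$, we may increase $m$ to $\lceil n/\log^2n\rceil$, which changes $\rho$ and $1-m/n$ by factors $1+o(1)$. From now on, for all values of $d$, we assume that
\[
m\ge n/\log^2n,\qquad n-m\ge n/\log^3n .
\]
In particular, $\rho=x_0/\log^2n$ with $x_0=(n-m)/m$.

For a fixed $\eta\in(0,1/2]$ and a number $B>0$ chosen below, use \eqref{eq:prior} with
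\[
N=m+\lceil\eta\min\{m,n-m\}\rceil,\qquad\theta=1-m/N,\qquad\Lambda=B/\theta,
\]
and with laws $\mu_j$ on $[0,B]$ whose first $K$ moments agree. Lemma~\ref{lem:mask}(b) applies. Since $N\le2m$ and $\min\{m,n-m\}\ge m(n-m)/n$,
\begin{equation}\label{eq:power}
J\ge(1-\eta)(n-m)-1,\qquad N\Lambda=\frac{BN^2}{N-m}\le\frac{4Bn}{\eta x_0}.
\end{equation}

Let $\bar\mu_j=\frac Nn\delta_\Lambda+\frac Jn\mu_j$ be the mean spectral distribution. Consider a distortion $d'$, and let $L_1$ be the water level of $\bar\mu_1$ at $d'$. By \eqref{eq:dual},
\begin{equation}\label{eq:gap}
r(\bar\mu_0,d')-r(\bar\mu_1,d')\ge\frac Jn\int g(\lambda/L_1)\,{\rm d}(\mu_0-\mu_1).
\end{equation}
The derivative of $g(t/L)$ in $t$ is $1/(2\max\{t,L\})$. Also, $(\mu_{\Sigma^{(j)}}-\bar\mu_j)((t,\infty))$ has mean zero and variance at most $1/n$, and it vanishes for $t\ge B$. Integrating by parts in \eqref{eq:dual}, with $L\ge d'$, gives
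\begin{equation}\label{eq:dev}
\E\big|r(\mu_{\Sigma^{(j)}},d')-r(\bar\mu_j,d')\big|\le n^{-1/2}\int_0^B\frac{{\rm d}t}{2\max\{t,d'\}}=n^{-1/2}g(B/d').
\end{equation}

\emph{Step 3: eigenvalues near the water level.} We show that $\Err\ge c(1-m/n)\min\{1,\rho/d\}$. Let $\eta=1/2$, and let $c_1>0$ be a small constant. If $x_0/d<2/c_1$, the claim follows from $\Err\ge c/\log^2n$. Otherwise put $B=c_1\min\{x_0/d,K^2\}\ge2$, and take
\[
\lambda=B\sin^2\Big(\omega+\frac V{2K}\Big),\qquad V\sim\nu_j^*,
\]
where $\omega\in(0,\pi/2)$ satisfies $B\sin^2\omega=1$. As a function of $V$, $\lambda$ has derivative $\delta=\sqrt{B-1}/K\le\sqrt{c_1}$ at $0$, and its second derivative is at most $B/(2K^2)\le\delta^2$ in absolute value. So Lemma~\ref{lem:laws}(ii) applies with $\tau=\delta$.

Choose $d'=\int\min\{\lambda,1\}\,{\rm d}\bar\mu_1\in[1-C\delta,1]$, so that $L_1=1$. The laws $\mu_0,\mu_1$ have equal means. Hence the right side of \eqref{eq:gap} equals $\frac Jn(\E_1\Phi-\E_0\Phi)\ge c(1-m/n)\delta^2$. This is at least $c/\log^5n$, so the deviation \eqref{eq:dev} is negligible in comparison.

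By \eqref{eq:power} and Chebyshev's inequality, the trace is at most $8c_1n/d+(1+C\delta)n$ with probability $1-o(1)$. Multiply all matrices by $d/d'$. The distortion becomes $nd$, and the trace is at most $n$ if $c_1$ is small enough in terms of $d_0$. Since $\delta^2\asymp\min\{1,\rho/d\}$, Lemma~\ref{lem:lecam} proves the claim.

\emph{Step 4: eigenvalues near zero.} Fix a small $\eta$, and let $y=\rho/d$ be sufficiently large in terms of $\eta$. Take $d'=d$, the laws of Lemma~\ref{lem:laws}(i), and
\[
B=c_\eta x_0,\qquad\lambda=B\sin^2\frac V{2K},\qquad V\sim\nu_j .
\]
Then $B/K^2\asymp_\eta\rho$. We have $\lambda\le BV^2/(4K^2)$ always, and $\lambda\ge BV^2/(\pi^2K^2)$ for $|V|\le K$. By \eqref{eq:power} and Chebyshev's inequality, the trace is at most $n$ with probability $1-o(1)$ if $c_\eta$ is small.

The law $\nu_1$ has positive mass away from $0$, and $\Lambda\ge B$. So $\bar\mu_1$ gives mass at least $c_\eta'$ to $[c_\eta'\rho,\infty)$, for some $c_\eta'>0$. For large $y$, this implies $d\le L_1\le d/c_\eta'$.

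Now use $\frac12\log s\le g(s)\le\frac12+\frac12\max\{\log s,0\}$, together with $g\ge0$, $g(0)=0$, and the integrability of $\log|V|$ against the densities. We obtain
\[
\int g(\lambda/L_1)\,{\rm d}\mu_0\ge\frac12\nu_0([-K,K])\log y-C_\eta,\qquad
\int g(\lambda/L_1)\,{\rm d}\mu_1\le\frac\eta2\log y+C_\eta .
\]
For $n$ and $y$ large in terms of $\eta$, the right side of \eqref{eq:gap} is therefore at least $\frac12(1-4\eta)(1-m/n)\log y$. The deviation \eqref{eq:dev} is at most $Cn^{-1/2}(\log y+\log\log n)$, which is again negligible. Lemma~\ref{lem:lecam} yields
\[
\Err(m,n,d)\ge\frac{1-5\eta}4\Big(1-\frac mn\Big)\log y .
\]
Taking $\eta=1/10$ and using Step 3 for bounded $y$ proves \eqref{eq:main2}. Letting $\eta$ tend to $0$ proves \eqref{eq:sharp}.
\end{proof}

\begin{corollary}\label{cor:fixed}
For fixed $d\in(0,1)$ and all $m\ge1$,
\[
\Err(m,n,d)\asymp\min\Big\{1,\frac n{m\log^2n}\Big\}+\frac1{\sqrt{mn}},
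\]
with constants depending on $d$. In particular, as $n\to\infty$, the error tends to $0$ if and only if $m\log^2n/n\to\infty$. Without a power constraint, the minimax error at any $D>0$ is infinite whenever $m<n$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:low1} and~\ref{thm:low2}, by treating $m\le n/2$, $n/2<m<n$, and $m\ge n$ separately. For the last claim, scaling shows that the unconstrained error is at least $\Err(m,n,d)$ for every $d$, and \eqref{eq:main2} is unbounded as $d\to0$.
\end{proof}

\section{Application: Coding Rate Reduction}\label{sec:app}

\subsection{The Approximations in ReduNet and AR-ReduNet}

The family \eqref{eq:Ralpha} was introduced for its analytical simplicity. It also has a statistical advantage over the exact RD function. For $m\ge n$, define
\[
\widehat R_\alpha(D)=\frac12\log\sum_{k=0}^n\frac{e_k(XX^\T)}{m^{\underline k}}\,\alpha^{n-k}\Big(\frac nD\Big)^k,
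\]
and let $\widehat\alpha$ minimize $|\widehat R_\alpha(\tr S)|$ over $\alpha\in[0,1]$.

\begin{corollary}\label{cor:alpha}
Let $m\ge n$. For every $\Sigma$,
\[
\frac1n\,\E\sup_{0<\alpha\le1,\ D>0}|\widehat R_\alpha(D)-R_\alpha(D)|\le\frac{C\log n}n .
\]
For every nonsingular $\Sigma$,
\[
\frac1n\,\E\sup_{0<D\le\tr\Sigma}|\widehat R_{\widehat\alpha}(D)-R_{\alpha^*}(D)|\le\frac C{\sqrt n}.
\]
\end{corollary}

\begin{proof}
We have $\widehat R_\alpha(D)-R_\alpha(D)=\frac12\log f(\alpha D/n)$, so the first bound is Lemma~\ref{lem:real}. For nonsingular $\Sigma$, it extends to $\alpha=0$ by continuity.

Let $Y=\tr S/\tr\Sigma$ and $Z=\frac12\sup_{x>0}|\log f(x)|+\frac n2|\log Y|$. Then $|\widehat R_\alpha(\tr S)-R_\alpha(\tr\Sigma)|\le Z$ for all $\alpha\in[0,1]$. Since $R_{\alpha^*}(\tr\Sigma)=0$, it follows that $|R_{\widehat\alpha}(\tr\Sigma)|\le2Z$. The derivative $\partial R_\alpha(D)/\partial\alpha$ is positive and increasing in $D$. Hence $|R_{\widehat\alpha}(D)-R_{\alpha^*}(D)|\le2Z$ for $D\le\tr\Sigma$, and the total error is at most $3Z$.

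Finally, $Y$ is a convex combination of independent $\chi_m^2/m$ variables. Thus $\E|\log Y|\le2\E|Y-1|-\E\log Y\le C/\sqrt m$, and $\E Z\le C\sqrt n$.
\end{proof}

When $m$ is a fixed multiple of $n$ with $m\ge n$, these errors are polynomially small in $n$. By Theorem~\ref{thm:low1}, the minimax error for the exact RD function is then of order $1/\log^2n$. The hard instances in that theorem have bounded condition number, so improving the conditioning of the data does not remove this obstacle.

\subsection{The Exact Coding Rate Reduction}

Consider $k$ zero-mean Gaussian classes with covariance matrices $\Sigma_j$ and known probabilities $\pi_j$. Put $\bar\Sigma=\sum_j\pi_j\Sigma_j$. With the exact Gaussian RD function in place of its approximation, the MCR$^2$ objective is
\[
\Delta R(D)=R_{\bar\Sigma}(D)-\sum_{j=1}^k\pi_jR_{\Sigma_j}(D).
\]

\begin{corollary}\label{cor:mcr}
Given $m\ge n$ independent samples from each class, the whole curve $\Delta R(\cdot)/n$ can be estimated with expected uniform error
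\[
O\Big(\frac n{m\log^2n}+\frac1{\sqrt{mn}}\Big),
\]
for all $k$ and all covariance matrices. For $n\le m\le n^2$, this order is optimal already for two equally likely classes with $\tr\Sigma_j\le n$, at any single distortion $D\le n/2$.
\end{corollary}

\begin{proof}
If $X^{(j)}$ is the data matrix of class $j$, the columns of $\sum_j\sqrt{\pi_j}X^{(j)}$ are independent samples from $\mathcal N(0,\bar\Sigma)$. Apply Theorem~\ref{thm:up1} to each term of $\Delta R$.

For the lower bound, take $\Sigma_2=I$. Then $\bar\Sigma\succeq I/2$, so for $D\le n/2$,
\[
R_{\bar\Sigma}(D)=\frac12\log\det(I+\Sigma_1)+\frac n2\log\frac n{2D}.
\]
By Lemma~\ref{lem:real}, this term can be estimated with error $O(\log n/\sqrt{mn})$ per dimension, which is $o(n/(m\log^2n))$ for $m\le n^2$. Samples of class $2$ can be simulated. An estimator of $\Delta R(D)$ therefore gives one of $R_{\Sigma_1}(D)$, and Theorem~\ref{thm:low1} applies with $d_0=1/2$.
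\end{proof}

\section{Conclusions}\label{sec:con}

For zero-mean Gaussian sources of large dimension under a power constraint, the minimax error of estimating the RD function has been determined up to constant factors, for every sample size and every distortion bounded away from the maximal power. With at least $n$ samples, the whole curve can be learned with no assumption on the covariance matrix. With fewer, the error grows logarithmically as the distortion falls below $\rho$, at a slope proportional to the fraction of missing samples. The same regularized log-determinants that serve as approximations in ReduNet and AR-ReduNet, once debiased and suitably combined, attain these limits.

Two questions remain open. The leading constant was found only in the regime of \eqref{eq:sharp}. The proofs also use Gaussian samples in an essential way, and it would be useful to know which of the bounds hold for the non-Gaussian features produced by a network.

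\end{document}
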